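\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}

\title{What Capable Agents Must Share:\\
Sharp Thresholds for Representational Convergence at Positive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If two agents are equally competent and neither wastes memory, must they remember the
same things? \citet{nayebi2026} answers yes at vanishing regret: minimal memories agree
up to invertible recoding. We determine how far this extends to positive regret.
We construct POMDP betting tasks with large margins in which, at an arbitrarily small
regret, there are exactly two minimal memories, and they are arbitrarily large and
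\emph{statistically independent}. We then prove a matching converse. Let $R(d)$ be the
information about the history needed for regret $d$. Any two agents with regret $\delta$
on bets of margin at least $\gamma$ share at least $R(\kappa_\gamma\delta)/9$ bits,
where $\kappa_\gamma$ is explicit and equals $1+\sqrt2$ for deterministic outcomes.
For every $\gamma$, no bound of any size holds with a smaller factor. We also find the
exact factor at which the coefficient $1/9$ can be replaced by $1$. For $k$ agents and
equal margins the threshold is at most $\sqrt k/(\sqrt k-1)$, with equality for square
$k$. Thus independent runs of one training procedure obey a convergence guarantee that
an arbitrary pair of agents does not.
\end{abstract}

\section{Introduction}

How much internal structure must two competent agents have \emph{in common}?

The selection theorems of \citet{nayebi2026} derive constraints on an agent's memory
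from its average regret on bets about future observations. Most of them are
quantitative. The result on representational convergence (Corollary~5 there) is an
exception: it shows that two minimal memories are invertible recodings of one another,
but only when regret vanishes. That corollary is offered as formal support for the
Contravariance Principle \citep{cao2024} and the Platonic Representation Hypothesis
\citep{huh2024}. Both concern systems that make mistakes, so one would like a version in
which small regret gives approximate recoding.

\textbf{Our contribution.}
We show that no such version holds uniformly over tasks, and we prove a sharp
replacement. Call a memory minimal if no memory of smaller entropy does as well.
Theorem~\ref{thm:indep} gives tasks whose only two minimal memories, at an arbitrarily
small regret, are independent.

What competence does force is a lower bound on the mutual information $I(M_1;M_2)$
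between two memories of regret $\delta$. The bound is in terms of $R(\kappa\delta)$, the
information needed by an agent that is allowed $\kappa$ times as much regret. For bets
of margin at least $\gamma$ there are three regimes (Table~\ref{tab}), separated by
\begin{equation}\label{eq:kappa}
\kappa_\gamma:=1+\sqrt{1+c(\gamma)^{-2}},\qquad
\kappa'_\gamma:=1+\frac{2}{c(\gamma)},\qquad\text{where }
c(\gamma):=\frac{4\gamma}{1+2\gamma}.
\end{equation}
For deterministic outcomes these thresholds are $1+\sqrt2$ and $3$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Factor & Guarantee & Obstruction\\
\midrule
$\kappa<\kappa_\gamma$ & none &
  $I=0$ with $R(\kappa\delta)$ unbounded (Thm.~\ref{thm:indep})\\
$\kappa_\gamma\le\kappa<\kappa'_\gamma$ &
  $I\ge R(\kappa\delta)/9$ (Thm.~\ref{thm:share}) &
  $R(\kappa\delta)-I$ unbounded (Thm.~\ref{thm:full})\\
$\kappa\ge\kappa'_\gamma$ & $I\ge R(\kappa\delta)$ (Thm.~\ref{thm:full}) & \\
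\bottomrule
\end{tabular}
\caption{The information $I=I(M_1;M_2)$ shared by two agents of regret $\delta$.}
\label{tab}
\end{table}

\textbf{Populations.}
The obstruction weakens as agents are added. For the average pairwise information among
$k$ agents, an additive regret allowance slightly above $1/(2\sqrt k)$ suffices, with no
margin assumption. This is optimal for square $k$ (Theorem~\ref{thm:pop}). For
independent runs of one training procedure, any positive allowance suffices
(Corollary~\ref{cor:seeds}).

For two agents, the results can be summarized as follows:
\begin{quote}
Competent agents must share a constant fraction of the information that a somewhat worse
agent would need. What they store to gain the last constant factor in regret can be
entirely their own.
\end{quote}

\section{Related Work}

\citet{yamins2026} develop the convergence result of \citet{nayebi2026} for ReLU and
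softplus networks. Under minimality conditions, they show that affine alignment forces
alignment of individual units and propagates to earlier layers. Those theorems use the
architecture and start from an alignment hypothesis, whereas we assume only a regret
bound. \citet{wentworth2025} prove approximate translatability of latent variables under
mediation and redundancy conditions, which are assumptions on the representations
themselves. \citet{eaton2026} bound the disagreement of independently trained predictors
by the local slope of a learning curve. Our bounds also compare two points on a tradeoff
curve, but they concern stored information. Rate--regret functions of a single agent are
instances of rate--distortion functions \citep{cover2006}, and are studied by
\citet{walsh2026}; see also \citet{zou2026}.

The closest mathematical precedent is multiple-description coding
\citep{witsenhausen1980,elgamal1982,berger1983}. If two half-rate descriptions jointly
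determine a sequence of fair bits, their best common error rate is $(\sqrt2-1)/2$. It is
attained by writing each bit as the OR of two independent bits. The constant $1+\sqrt2$
therefore already occurs there, for one source and essentially independent descriptions,
and our example starts from a weighted form of the OR construction. To our knowledge,
three things are new: the independent memories are the exact and only minimizers; the
converse holds for every source, every margin and every amount of shared information;
and the threshold for populations.

The ideal voting rule in Lemma~\ref{lem:nine} is the proportional-to-squares rule of
metric social choice \citep{anshelevich2017}. The same optimization gives the constant
$(1+\sqrt2)/2$ of \citet{fain2017}. That rule cannot be implemented with a bounded
number of votes. We replace it by a nine-vote rule with exactly the same worst case.

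\section{Notation and Constants}

\textbf{Bets.}
We use the POMDP betting model of \citet[\S5]{nayebi2026}. A test $T$ consists of an
action sequence and an event on the resulting observations. After history $h$ the event
has probability $p_T(h)$, and the margin is $|p_T(h)-\frac12|$. An \emph{evaluation}
draws $h\sim\mathcal H$ and $T\sim D$ independently, with finite supports. Let
$q_\gamma$ be the probability that the margin is at least $\gamma$. Throughout,
$\gamma\in(0,\frac12]$, $c:=c(\gamma)$ and $\Lambda:=\sqrt{1+c^2}$, so that
$c\kappa_\gamma=c+\Lambda$ and $\kappa_\gamma>2$.

The agent bets $+1$ (the event occurs) or $-1$. Its normalized regret is one minus the
ratio of its success probability to the optimal one. Define the \emph{stake}
\[
s_T(h):=\frac{2p_T(h)-1}{\max\{p_T(h),1-p_T(h)\}}\in[-1,1].
\]
A randomized bet of mean $b$ has normalized regret $(|s|-sb)/2$. The margin is at least
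$\gamma$ exactly when $|s|\ge c$.

\textbf{Memory.}
A \emph{memory} is a function $M=M(h)$. A \emph{stochastic memory} $U$ is the
finite-valued output of a channel applied to $h$. Neither depends on $T$. The least
average regret of a policy that sees only $U$ and $T$ is attained by deterministic bets,
and equals
\begin{equation}\label{eq:regret}
\delta(U)=\tfrac12\,\E\Big[\,|s_T(h)|-\big|\E[s_T(h)\mid U,T]\big|\,\Big].
\end{equation}
A memory is \emph{minimal at regret $d$} if it has the least entropy among memories with
$\delta(M)\le d$. The \emph{rate--regret function} is
\[
R(d):=\inf\{I(h;U):\ U\text{ a stochastic memory with }\delta(U)\le d\}.
\]
It is nonincreasing, and it is convex by time sharing. Information is measured in bits,
$\log=\log_2$, and $H_b$ is the binary entropy.

\textbf{Realizing a table of stakes.}
Every finite table of stakes with at least two tests, and any distributions on its two
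indices, comes from a finite POMDP. The environment draws and displays a label $\omega$,
and displays a blank at the next step. This is the history. There is one action for each
test. That action leads to an absorbing state displaying $1$ with the prescribed
probability, and to one displaying $0$ otherwise. All histories then have the same last
observation and all tests have depth one. We specify our examples by their tables.

\section{Non-convergence of minimal agents}

\paragraph{Grid setup.}
Define $a\in(0,\frac12)$ by $a/(1-a)=\Lambda-c$. A history is a uniform point $h=(x,y)$
of the grid $[N]^2$. Call its rows and columns \emph{lines}. A \emph{grid test} marks
each line independently with probability $a$, and has stakes
\begin{equation}\label{eq:grid}
s_T(h)=\begin{cases}
1,&\text{both lines through $h$ are marked},\\
c,&\text{exactly one is marked},\\
-1,&\text{neither is marked}.
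\end{cases}
\end{equation}
For $\rho\in(0,1]$, the evaluation draws a grid test with probability $\rho$. Otherwise
it draws a test whose stake is identically $1$ or identically $-1$, with equal
probability. All margins are at least $\gamma$.

\begin{theorem}[Independent minimal memories]\label{thm:indep}
For every $\gamma$ there is $N_0$ such that the following hold in the grid setup, for
all $N\ge N_0$ and $\rho\in(0,1]$.
\begin{enumerate}
\item[(i)] The memories $M_1=x$ and $M_2=y$ are independent, have entropy $\log N$, and
have the same regret $\delta\in(0,\rho]$.
\item[(ii)] Apart from relabelings of $M_1$ and $M_2$, every memory with regret at most
$\delta$ has entropy greater than $\log N$, and hence more than $N$ states.
\item[(iii)] For every $\kappa\in[0,\kappa_\gamma)$,
\[
R(\kappa\delta)\ \ge\ \tfrac14\,(1-\kappa/\kappa_\gamma)^2\log N-2 .
\]
\end{enumerate}
\end{theorem}

Thus the task has exactly two most economical solutions, and neither carries any
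information about the other. By (iii), an unbounded amount of memory is still required
when the regret is allowed to grow by any fixed factor below $\kappa_\gamma$.

\begin{remark}[Relation to convergence at vanishing regret]
Besides vanishing regret, Corollary~5 of \citet{nayebi2026} assumes $\gamma$-minimality
(histories with the same $\gamma$-margin bets are merged) and $\gamma$-completeness
(other pairs are separated by tests of positive mass). Both hold here. Given $h\ne h'$,
the test that marks only one line, through $h$ and not $h'$, has stakes $c$ and $-1$ at
these points. Theorem~\ref{thm:indep} does not contradict that corollary. It shows that
the corollary has no approximate form that is uniform over evaluations.
\end{remark}

In the grid setup, small regret comes from adding trivial tests. A single shared bit
removes this feature.

\begin{corollary}[One shared bit]\label{cor:bit}
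For $N\ge N_0$ and $\rho\in(0,\frac12]$, there is an evaluation with all margins at least
$\gamma$ on which a constant memory has regret at least $(1-\rho)/2$, and on which two
memories, both minimal at the same regret $\delta\le\rho$, satisfy
\[
H(M_1)=H(M_2)=1+\log N,\qquad I(M_1;M_2)=1 .
\]
\end{corollary}

\section{Shared information between two agents}

Could a better example reach a factor larger than $\kappa_\gamma$? To rule this out, we
build a third agent from any two, paying only for the information they share. The tool
is a standard resampling bound.

\begin{lemma}[Resampling]\label{lem:resample}
Let $M,M'_1,\dots,M'_L$ be memories. Given $h$, draw $W_1,\dots,W_L$ independently, with
$W_l$ drawn from the conditional law of $M'_l$ given $M=M(h)$. Then
$I(h;W_1,\dots,W_L)\le\sum_l I(M;M'_l)$.
\end{lemma}

The third agent stores nine guesses at the second agent's memory, made from the first
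agent's memory. On each test it lets the guesses vote, using the following rule.

\begin{lemma}[Nine votes]\label{lem:nine}
There is a randomized map from nine signs to one sign whose output, on independent signs
of mean $u$, has mean $g(u)$. The function $g$ is odd, and for $u\in[0,1]$ it satisfies
$0\le g\le1$ and
\begin{equation}\label{eq:two}
(1+u)(1-g)\le(1-u)(\Lambda-cg),\qquad (1-u)(1+g)\le(1+u)(\Lambda-cg).
\end{equation}
\end{lemma}

\begin{theorem}[Shared information at the threshold]\label{thm:share}
Let $M_1,M_2$ be any memories, and let $\delta=\frac12(\delta(M_1)+\delta(M_2))$. If all
margins are at least $\gamma$, then
\[
I(M_1;M_2)\ \ge\ \tfrac19\,R(\kappa_\gamma\delta).
\]
For an arbitrary evaluation, the same holds with $\delta+c\,(1-q_\gamma)$ in place of
$\delta$.
\end{theorem}

Minimality is not assumed, and nothing depends on the size of the POMDP. By
Theorem~\ref{thm:indep}, the factor $\kappa_\gamma$ is optimal in a strong sense: for
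$\kappa<\kappa_\gamma$, no function of $I(M_1;M_2)$ bounds $R(\kappa\delta)$, even for
minimal agents.

With a larger factor, a triangle inequality removes the coefficient $1/9$. This
elementary argument also turns out to be optimal.

\begin{theorem}[Threshold for coefficient one]\label{thm:full}
With $\delta$ as above and all margins at least $\gamma$, we have
$I(M_1;M_2)\ge R(\kappa'_\gamma\delta)$. For every $\kappa\in[0,\kappa'_\gamma)$, the
difference $R(\kappa\delta)-I(M_1;M_2)$ is unbounded over such evaluations and memories.
\end{theorem}

The first statement says that $H(M_1\mid M_2)\le H(M_1)-R(\kappa'_\gamma\delta)$. So
approximate recoding does hold for agents near the rate--regret curve, provided the curve
is nearly flat between $\delta$ and $\kappa'_\gamma\delta$. At zero regret, $R(0)$ is the
entropy of the vector of optimal bets, and a $\gamma$-minimal memory is a function of
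that vector. The bound then gives exact recoding.

\section{Populations of agents and independent seeds}

\paragraph{Population setup.}
Let $M_1,\dots,M_k$ be memories, $k\ge2$, and let $L$ be a positive integer. Put
\[
\delta:=\frac1k\sum_i\delta(M_i),\qquad
\bar I:=\frac1{k(k-1)}\sum_{i\ne j}I(M_i;M_j),\qquad
\tau:=\sqrt{\frac1k+\frac1{\sqrt L}},
\]
and assume $\tau<1$. Let $V=(J,M_J)$, where $J$ is uniform on $[k]$ and independent of
$h$. Then $\delta(V)=\delta$.

\begin{lemma}[One memory for all predictions]\label{lem:spectral}
There is a stochastic memory $U$, generated from $V$, with $I(h;U)\le L\bar I$ and the
following property. For every real function $X$ of $h$, the predictions $f=\E[X\mid V]$
and $g=\E[X\mid U]$ satisfy
\[
\E(f-g)^2\le\tau^2\,\E(X-g)^2 .
\]
\end{lemma}

For example, take $X=p_T$. Then $U$ recovers the predictive state with mean squared error
at most $1/(1-\tau^2)$ times the population average. For bets we obtain the following.

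\begin{theorem}[Threshold for $k$ agents]\label{thm:pop}
In the population setup:
\begin{enumerate}
\item[(i)] For every evaluation, $\bar I\ge R(\delta+\tau/2)/L$.
\item[(ii)] If all margins are equal, $\bar I\ge R\big(\delta/(1-\tau)\big)/L$.
\item[(iii)] If $k$ is a square, then for every $n$ there is an evaluation with all
margins $\frac12$, and $k$ pairwise independent memories of regret
$\frac12(1-k^{-1/2})$, for which $R(d)\ge n(1-H_b(d))$ whenever $d<\frac12$.
\end{enumerate}
\end{theorem}

As $L$ grows, $\tau$ decreases to $k^{-1/2}$. By (iii), for square $k$ neither (i) nor
(ii) holds with a value of $\tau$ below $k^{-1/2}$, whatever constant replaces $L$.

\begin{corollary}[Independent seeds]\label{cor:seeds}
Suppose a randomized training procedure outputs a memory $M_\omega$ with expected regret
$\delta$. For independent seeds $\omega,\omega'$ and every $\varepsilon\in(0,1)$,
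\[
\E_{\omega,\omega'}\,I(M_\omega;M_{\omega'})\ \ge\
\frac{\varepsilon^4}{2}\,R\Big(\delta+\frac\varepsilon2\Big).
\]
If all margins are equal, the same holds with $R(\delta/(1-\varepsilon))$.
\end{corollary}

\section{Discussion}

At positive regret, minimality does not determine a representation, even approximately.
What a task does guarantee is governed by its rate--regret curve. If the curve falls
slowly, competent agents share a fixed fraction of the information they need. If it falls
abruptly, as in the grid, optimal compression can select between unrelated solutions.
The results also separate two kinds of empirical evidence. Across seeds of one procedure,
shared information is forced at every positive regret allowance. Across two different
kinds of system, it is forced only from the factor $\kappa_\gamma$ onward.

Mutual information says nothing about whether a translation is linear or efficiently
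computable. This strengthens our negative results and limits our positive ones. Our
examples grow with $N$, and minimality is taken among deterministic memories, which is
the memory model of \citet{nayebi2026}. We do not claim that the coefficient $1/9$ or the
exponent $4$ is optimal, or that the agents in Theorem~\ref{thm:pop}(iii) are minimal.
The exact multiplicative threshold for $k\ge3$ agents remains open when $k$ is not a
square or the margins are unequal.

\begin{thebibliography}{99}
\bibitem[Anshelevich and Postl(2017)]{anshelevich2017}
E.~Anshelevich and J.~Postl. Randomized social choice functions under metric
preferences. \emph{Journal of Artificial Intelligence Research}, 58, 2017.
\bibitem[Berger and Zhang(1983)]{berger1983}
T.~Berger and Z.~Zhang. Minimum breakdown degradation in binary source encoding.
\emph{IEEE Transactions on Information Theory}, 29(6), 1983.
\bibitem[Cao and Yamins(2024)]{cao2024}
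R.~Cao and D.~Yamins. Explanatory models in neuroscience, Part 2: Functional
intelligibility and the contravariance principle. \emph{Cognitive Systems Research}, 85,
2024.
\bibitem[Cover and Thomas(2006)]{cover2006}
T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Eaton et~al.(2026)]{eaton2026}
E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~Sengupta, and J.~Sorrell. Model
agreement via anchoring. arXiv:2602.23360, 2026.
\bibitem[El~Gamal and Cover(1982)]{elgamal1982}
A.~El~Gamal and T.~Cover. Achievable rates for multiple descriptions. \emph{IEEE
Transactions on Information Theory}, 28(6), 1982.
\bibitem[Fain et~al.(2017)]{fain2017}
B.~Fain, A.~Goel, K.~Munagala, and S.~Sakshuwong. Sequential deliberation for social
choice. In \emph{WINE}, 2017.
\bibitem[Huh et~al.(2024)]{huh2024}
M.~Huh, B.~Cheung, T.~Wang, and P.~Isola. The Platonic representation hypothesis. In
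\emph{ICML}, 2024.
\bibitem[Nayebi(2026)]{nayebi2026}
A.~Nayebi. What capable agents must know: Selection theorems for robust decision-making
under uncertainty. In \emph{UAI}, 2026. arXiv:2603.02491.
\bibitem[Walsh(2026)]{walsh2026}
M.~Walsh. Support sufficiency as action-sufficient compression: a single-cycle
rate-regret formulation. arXiv:2606.09858, 2026.
\bibitem[Wentworth and Lorell(2025)]{wentworth2025}
J.~Wentworth and D.~Lorell. Natural latents: Latent variables stable across ontologies.
arXiv:2509.03780, 2025.
\bibitem[Witsenhausen(1980)]{witsenhausen1980}
H.~Witsenhausen. On source networks with minimal breakdown degradation. \emph{Bell System
Technical Journal}, 59(6), 1980.
\bibitem[Yamins and Nayebi(2026)]{yamins2026}
D.~Yamins and A.~Nayebi. Contravariance theory: Strong alignment for minimal solutions to
hard tasks. arXiv:2607.08561, 2026.
\bibitem[Zou et~al.(2026)]{zou2026}
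M.~Zou et~al. Remember the decision, not the description: A rate-distortion framework for
agent memory. arXiv:2605.10870, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:indep}}
\begin{proof}
The constant tests contribute nothing to \eqref{eq:regret}, so all regrets are
proportional to $\rho$. We take $\rho=1$. Write $s_h$ for the random variable $s_T(h)$.
All constants and $o(1)$ terms depend only on $\gamma$ and $N$.

\textbf{1. Moments of a grid test.}
Put $\delta_0:=(1-a)^2$ and $\delta_*:=ca(1-a)$. Since
$(\Lambda-c)^2+2c(\Lambda-c)=1$, we have $a^2+2ca(1-a)=(1-a)^2$. Hence
\[
\E s_h=0,\qquad \E|s_h|=2\delta_0,\qquad \tfrac14\le\delta_0\le\tfrac12,\qquad
\frac{\delta_0}{\delta_*}=\frac1{c(\Lambda-c)}=\kappa_\gamma .
\]
For a line $l$, let $\xi_l$ be the conditional mean of $s_h$, $h\in l$, given the mark of
$l$. It equals $a+c(1-a)>0$ if $l$ is marked and $ca-(1-a)<0$ otherwise. The $2N$
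variables $\xi_l$ are i.i.d.\ and centered, and $\E|\xi_l|=2(\delta_0-\delta_*)$.

For a nonempty cell $C\subseteq[N]^2$, define
\[
Z_C:=\frac1{|C|}\sum_{h\in C}s_h,\qquad r(C):=\delta_0-\tfrac12\E|Z_C|\ \ge0 .
\]
By \eqref{eq:regret}, $\delta(M)=\sum_C\Pr(C)\,r(C)$, summed over the level sets of $M$.
All lines have the same value $r(l)=:\delta_N$. Jensen's inequality gives
$\delta_N\le\delta_*$. Also $\delta_N>0$, because with positive probability the stakes on
a line have both signs. This proves (i), with $\delta=\delta_N$.

\textbf{2. Three estimates for a cell.}
Let $n=|C|$ and $w=\max_l|C\cap l|/n$, so that $w\le N/n$. Let $\mu\in(0,1]$ be the
smaller of the two values of $|\xi_l|$. Put $t=\mu/4$ and $b=\mu^2/16$. We claim that for
some $\eta=\eta(\gamma)>0$,
\begin{align}
r(C)&\ge\delta_0-\sqrt{w/2}&&\text{always},\label{eq:A}\\
r(C)&\ge\delta_*+(1-w)(\delta_0-\delta_*)-e^{-bn}&&\text{if }w\ge1-t,\label{eq:B}\\
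r(C)&\ge\delta_*+\eta-n^{-1/4}&&\text{if }w<1-t.\label{eq:C}
\end{align}

Stakes at points with no common line are independent and centered. So $\E Z_C^2$ is at
most the probability that two independent uniform points of $C$ lie on a common line.
This is at most $2w$, which gives \eqref{eq:A}.

For \eqref{eq:B}, let $l$ attain $w$ and put $Y=\sgn\xi_l$. Given the mark of $l$, the
variables $Ys_h$, $h\in C\cap l$, are i.i.d.\ in $[-1,1]$ with mean at least $\mu$. By
Hoeffding's inequality, their average is at least $\mu/2$ except with probability at most
$e^{-wn\mu^2/8}\le e^{-bn}$. Outside that event, $YZ_C\ge w\mu/2-(1-w)\ge0$. Stakes off
$l$ are centered and independent of $Y$. Therefore
\[
\E|Z_C|\le\E[YZ_C]+2e^{-bn}=2w(\delta_0-\delta_*)+2e^{-bn}.
\]

For \eqref{eq:C}, name the two lines through $h\in C$ as $l(h)$ and $l'(h)$, with
$|C\cap l(h)|\ge|C\cap l'(h)|$. Put $e_h=s_h-\xi_{l(h)}$. Then $\E e_h^2\le1$, and $e_h$
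averages to zero over the mark of $l'(h)$. Hence $\E[e_he_{h'}]=0$ unless $h'\in l'(h)$.
Let $n_x$ and $n'_y$ be the row and column counts of $C$. By Cauchy--Schwarz,
\[
\E\Big(\sum_{h\in C}e_h\Big)^2\le\sum_{h\in C}|C\cap l'(h)|
\le\sum_{(x,y)\in C}\sqrt{n_xn'_y}
\le\sqrt n\,\Big(\sum_{x,y}n_xn'_y\Big)^{1/2}=n^{3/2}.
\]
Thus $\E|Z_C|\le\E|\sum_lu_l\xi_l|+n^{-1/4}$, where $u_l$ is the fraction of $h\in C$
with $l(h)=l$. The vector $u$ lies in the polytope
$\{0\le u_l\le1-t,\ \sum_lu_l=1\}$, whose vertices are the permutations of
$(1-t,t,0,\dots,0)$. By convexity, for two distinct lines $l_1,l_2$,
\[
\E\Big|\sum_lu_l\xi_l\Big|\le\E\big|(1-t)\xi_{l_1}+t\xi_{l_2}\big|
=:\E|\xi_{l_1}|-2\eta .
\]
Here $\eta>0$, because $\xi_{l_1}$ and $\xi_{l_2}$ have opposite signs with positive
probability.

\textbf{3. Lines are the only extremal cells.}
Put $\sigma=\delta_0/2$. Since $\kappa_\gamma>2$, we have $\delta_*<\sigma$ and
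$\delta_*+\sigma<\delta_0$. We claim that for large $N$,
\begin{equation}\label{eq:cell}
r(C)\ \ge\ \ell(|C|),\qquad\text{where }
\ell(n):=\delta_N+\sigma\Big(\frac{\log n}{\log N}-1\Big),
\end{equation}
with equality only for lines. Lines give equality by definition. Let $C$ be any other
cell, put $\nu=1-\delta_*/\sigma>0$, and recall that $\delta_N\le\delta_*$.
\begin{itemize}
\item If $n<N^\nu$, then $\ell(n)<0\le r(C)$.
\item If $n>N\log N$, then $w<1/\log N$. By \eqref{eq:A},
$r(C)\ge\delta_0-o(1)>\delta_*+\sigma\ge\ell(n)$.
\item If $N^\nu\le n\le N\log N$ and $w<1-t$, then $\ell(n)\le\delta_*+o(1)$, while
\eqref{eq:C} gives $r(C)\ge\delta_*+\eta-o(1)$.
\item If $N^\nu\le n<N$ and $w\ge1-t$, then $\ell(n)\le\delta_*-\sigma/(N\ln N)$, while
\eqref{eq:B} gives $r(C)\ge\delta_*-e^{-bN^\nu}$.
\item If $n\ge N$ and $w\ge1-t$, then $1-w\ge N^{-2}$, because $C$ is not a line. Also
$\ln(n/N)\le\ln(1/w)\le2(1-w)$. By \eqref{eq:B},
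\[
r(C)-\ell(n)\ge(1-w)\Big(\delta_0-\delta_*-\frac{2\sigma}{\ln N}\Big)-e^{-bN}.
\]
\end{itemize}
In every case $r(C)>\ell(n)$ once $N\ge N_0(\gamma)$. We take $N_0\ge6$.

\textbf{4. Minimality.}
For any memory $M$ we have $\sum_C\Pr(C)\log|C|=2\log N-H(M)$. Averaging \eqref{eq:cell}
gives
\[
\delta(M)\ge\delta_N+\sigma\Big(1-\frac{H(M)}{\log N}\Big).
\]
If $\delta(M)\le\delta_N$ and $H(M)\le\log N$, then equality holds, so every cell is a
line. Every row meets every column, so the cells are all rows or all columns. This proves
(ii).

\textbf{5. The rate--regret function.}
Let $U$ be a stochastic memory. Let $G_1$ and $G_2$ be the best probabilities of guessing
$x$ and $y$ from $U$. The second-moment argument for \eqref{eq:A}, applied to the
posterior of $h$ given $U$, shows that
$\E\big[\E[s_T(h)\mid U,T]^2\big]\le G_1+G_2$. By Fano's inequality and the independence
of $x$ and $y$,
\[
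G_1+G_2\le\frac{I(x;U)+I(y;U)+2}{\log N}\le\frac{I(h;U)+2}{\log N}.
\]
Hence $\delta(U)\ge\delta_0-\frac12\sqrt{(I(h;U)+2)/\log N}$. Now suppose that
$\delta(U)\le\kappa\delta_N$. Since $\kappa\delta_N\le\delta_0\kappa/\kappa_\gamma$, we
get $I(h;U)\ge4\delta_0^2(1-\kappa/\kappa_\gamma)^2\log N-2$. As $\delta_0\ge\frac14$,
this proves (iii).
\end{proof}

\section{Proof of Corollary~\ref{cor:bit}}
\begin{proof}
Add an independent uniform sign $z$ to the history. Draw a grid test with probability
$\rho$, and otherwise the test with stake $z$. A constant memory has regret $\frac12$ on
the latter test. The memories $M_1=(z,x)$ and $M_2=(z,y)$ have regret $\rho\delta_N$, and
they have the stated entropies and mutual information.

For minimality, consider a cell of size $n$ in which the less frequent value of $z$ has
frequency $\theta$. Its regret on the new test is $\theta$. Its regret on grid tests can
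only decrease if it is split according to $z$. By \eqref{eq:cell}, its total regret is at
least
\[
(1-\rho)\theta+\rho\Big(\ell(n)-\frac{\sigma H_b(\theta)}{\log N}\Big).
\]
If $\theta>0$, then $\theta\ge1/(2N^2)$, so
$H_b(\theta)\le\theta\log(e/\theta)\le3\theta\log N$. Since $\sigma\le\frac14$ and
$\rho\le\frac12$, the display is always at least $\rho\,\ell(n)$. Averaging over cells
gives
\[
\delta(M)\ge\rho\delta_N+\rho\sigma\,\frac{1+\log N-H(M)}{\log N}.
\]
So $\delta(M)\le\rho\delta_N$ implies $H(M)\ge1+\log N$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:resample} and~\ref{lem:nine}}

\subsection{Proof of Lemma~\ref{lem:resample}}
\begin{proof}
Write $W=(W_1,\dots,W_L)$. By data processing and conditional independence,
\[
I(h;W)\le I(M;W)=H(W)-\sum_lH(W_l\mid M)\le\sum_lI(M;W_l).
\]
Finally, $(M,W_l)$ has the same law as $(M,M'_l)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nine}}
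\begin{proof}
\textbf{1. The ideal response.}
Let $g_0(u)=2u/(1+u^2)$ and $v=c/(\Lambda+1)\le\sqrt2-1$. For $u\in[0,1]$, the two
inequalities \eqref{eq:two} hold for $g_0$ with slacks $(1-u)S$ and $(1+u)S$
respectively, where
\[
S:=\Lambda-\frac{2cu}{1+u^2}-\frac{1-u^2}{1+u^2}
=\frac{(\Lambda+1)(u-v)^2}{1+u^2}.
\]

\textbf{2. A correction that fits within the slack.}
Put $A=1+v^2$ and define the odd functions
\[
\epsilon(u):=g_0(u)\left(\frac{(1-u^2)(u^2-v^2)}{2A}\right)^2,\qquad g:=g_0-\epsilon .
\]
On $[0,1]$ we have $0\le\epsilon\le g_0\le1$, so $0\le g\le1$. Lowering $g_0$ to $g$
preserves the second inequality of \eqref{eq:two}. In the first, it does not lower the
right side, and it raises the left side by
\[
(1+u)\epsilon=\frac{(1-u)(u-v)^2}{1+u^2}\cdot\frac{u(1-u)(1+u)^3(u+v)^2}{2A^2}.
\]
The last factor is at most $(\frac14\cdot8\cdot2)/2=2\le\Lambda+1$. Hence
$(1+u)\epsilon\le(1-u)S$, and $g$ satisfies \eqref{eq:two}.

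\textbf{3. The corrected response is a polynomial.}
Let $t=1-u^2$. The quantity squared in $\epsilon$ is $B=t(2-A-t)/(2A)$, and
\[
1+B=\frac{(2-t)(A+t)}{2A},\qquad 1-B=\frac{2A-(2-A)t+t^2}{2A}.
\]
Since $g=2u(1+B)(1-B)/(2-t)$, setting $z=t/4$ gives
\begin{equation}\label{eq:poly}
g=u\,(1+2z+P_2z^2+P_3z^3),\qquad P_2=\frac{16(A-1)}{A^2},\quad P_3=\frac{32}{A^2}.
\end{equation}
As $A\ge1$, we have $0\le P_2\le4$ and $3P_2+P_3=16(3A-1)/A^2\le32$.

\textbf{4. The voting rule.}
Put $p=(1+u)/2$ and $q=(1-u)/2$, so that $pq=z$. Write $p^i-q^i=u\,d_i$. The recurrence
$d_{i+1}=d_i-zd_{i-1}$ gives
\begin{gather*}
d_1=1,\qquad d_3=1-z,\qquad d_5=1-3z+z^2,\\
d_7=1-5z+6z^2-z^3,\qquad d_9=1-7z+15z^2-10z^3+z^4 .
\end{gather*}
The majority of nine votes has mean
\[
u\sum_{j=0}^4\binom9jz^jd_{9-2j}=u\,(1+2z+6z^2+20z^3+70z^4),
\]
where $j$ is the size of the minority. Our rule follows the majority, except that for
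$j\in\{2,3,4\}$ it follows the minority with probability $\beta_j/(2\binom9j)$, where
\[
\beta_2=6-P_2,\qquad\beta_3=38-3P_2-P_3,\qquad\beta_4=102-2P_2-P_3 .
\]
These numbers lie in $[2,6]$, $[6,38]$ and $[70,102]$, so the probabilities are valid.
The change subtracts $u(\beta_2z^2d_5+\beta_3z^3d_3+\beta_4z^4)$ from the mean, which
leaves exactly \eqref{eq:poly}.
\end{proof}

\section{Proof of Theorem~\ref{thm:share}}
\begin{proof}
\textbf{1. The third agent.}
Let $Y_i=Y_i(M_i,T)\in\{\pm1\}$ be optimal bets for the two memories. Let
$U=(W_1,\dots,W_9)$ consist of independent draws from the law of $M_2$ given $M_1$. By
Lemma~\ref{lem:resample}, $I(h;U)\le9I(M_1;M_2)$. On test $T$, apply
Lemma~\ref{lem:nine} to the votes $Y_2(W_l,T)$. Given $(h,T)$, the resulting bet has mean
$g=g(u)$, where $u=\E[Y_2\mid M_1,T]$.

\textbf{2. Its regret.}
Assume $|s|\ge c$ everywhere. It suffices to show that
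\[
\Xi:=\frac{|s|-sg}{2}-\kappa_\gamma\,\frac{|s|-s(Y_1+Y_2)/2}{2}
\]
has nonpositive mean. Condition on $(M_1,T)$, which fixes $Y_1$, $u$ and $g$. Since $g$
is odd, we may reverse all signs and assume $u\ge0$.

Suppose $Y_1=Y_2$. If $s$ has the sign of $Y_1$, then $\Xi=|s|(1-Y_1g)/2$. Otherwise
$\Xi\le|s|(1-\kappa_\gamma)\le0$. In both cases $\Xi\le(1-Y_1g)/2$.

Suppose $Y_1\ne Y_2$. Since $1+g<\kappa_\gamma$ and $|s|\ge c$,
\[
\Xi\le\frac{|s|(1+g-\kappa_\gamma)}2\le\frac{c(1+g-\kappa_\gamma)}2
=-\frac{\Lambda-cg}{2}.
\]
The bets agree with conditional probability $(1+Y_1u)/2$. Therefore
\[
4\,\E[\Xi\mid M_1,T]\le(1+Y_1u)(1-Y_1g)-(1-Y_1u)(\Lambda-cg)\le0
\]
by \eqref{eq:two}. So $\delta(U)\le\kappa_\gamma\delta$, and
$R(\kappa_\gamma\delta)\le9I(M_1;M_2)$.

\textbf{3. Small margins.}
In general, replace each stake with $|s|<c$ by $c\sgn s$, taking $\sgn0=1$. This does not
decrease the regret of any policy, and increases it by at most $c(1-q_\gamma)$. Apply the
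previous steps to the modified stakes.
\end{proof}

\section{Proof of Theorem~\ref{thm:full}}
\begin{proof}
\textbf{1. The inequality.}
Assume $\delta(M_1)\le\delta(M_2)$, and let $Y_1,Y_2$ be optimal bets. When they differ,
one of them incurs regret at least $c$. Hence $\Pr(Y_1\ne Y_2)\le2\delta/c$. Let $W$ be
one draw from the law of $M_2$ given $M_1$. The bet $Y_2(W,T)$ differs from $Y_1$ with
the same probability. So $\delta(W)\le\delta(M_1)+2\delta/c\le\kappa'_\gamma\delta$, and
$I(h;W)\le I(M_1;M_2)$ by Lemma~\ref{lem:resample}.

\textbf{2. The example.}
Let $n\ge16$. Let $h$ be uniform among the $n2^{n-1}$ vectors in $\{-1,0,1\}^n$ with
exactly one zero. The tests $(j,\pm)$, $j\in[n]$, are uniform. Their stake is $h_j$ if
$h_j\ne0$, and $\pm c$ otherwise. Let $M_1$ and $M_2$ replace the zero by the sign that
makes the product of the coordinates $+1$ and $-1$, respectively. For each memory it is
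optimal to bet its $j$th coordinate, and this errs on exactly one test. Given $M_2$, the
memory $M_1$ is uniform on $n$ values. Thus
\[
\delta=\frac{c}{2n},\qquad I(M_1;M_2)=n-1-\log n .
\]

\textbf{3. Its rate--regret function.}
Fix a vector $Y$ of $2n$ deterministic bets. Let $\Delta(h,Y)$ be its regret summed over
the tests, and put $\theta=n^{-1/2}$. Summing over the position of the zero gives
\[
\sum_h\theta^{\Delta(h,Y)}=\sum_iA_i\prod_{j\ne i}B_j ,
\]
where $A_j$ is the factor for $h_j=0$, and $B_j$ is the sum of the factors for
$h_j=\pm1$. If the two bets at $j$ agree, then $A_j=\theta^c$ and $B_j=1+1/n$. If they
differ, then $A_j\le1$ and $B_j=2\theta\le\frac12$. If they differ at $m$ coordinates,
the sum is therefore at most
\[
e\,(n\theta^c+m2^{1-m})\le2e\,n^{1-c/2}.
\]
Now let $\delta(U)\le\kappa\delta$, with optimal bets $Y(U)$. Then
$\E\Delta(h,Y(U))\le\kappa c$. Comparing the posterior of $h$ with the distribution
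proportional to $\theta^{\Delta(h,Y(U))}$, nonnegativity of relative entropy gives
\[
H(h\mid U)\le\tfrac12\kappa c\log n+\log(2e\,n^{1-c/2}).
\]
Since $H(h)=n-1+\log n$,
\[
R(\kappa\delta)-I(M_1;M_2)\ge\Big(1-\frac{c(\kappa-1)}2\Big)\log n-\log(2e).
\]
This tends to infinity when $\kappa<1+2/c$.
\end{proof}

\section{Proof of Lemma~\ref{lem:spectral}}
\begin{proof}
\textbf{1. The memory.}
Define a Markov kernel $\Gamma$ on the values of $V$. From $(i,x)$, choose $j\ne i$
uniformly, draw $x'$ from the law of $M_j$ given $M_i=x$, and move to $(j,x')$. Let
$U=(V_1,\dots,V_L)$ consist of independent draws from $\Gamma(V,\cdot)$. The vector
$\mathbf J$ of agent indices in $V,V_1,\dots,V_L$ is independent of $h$. Applying
Lemma~\ref{lem:resample} for each value of $\mathbf J$ gives
$I(h;U)\le I(h;U\mid\mathbf J)\le L\bar I$.

\textbf{2. Spectral decomposition.}
Let $K:L^2(h)\to L^2(V)$ be conditional expectation, so that $f=KX$. Its adjoint is
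$K^*\varphi=\frac1k\sum_j\varphi(j,M_j)$, and hence
\[
KK^*=\tfrac1k\,\mathrm{Id}+\big(1-\tfrac1k\big)\Gamma .
\]
In particular, $\Gamma$ is self-adjoint and preserves the law of $V$. Take an orthonormal
eigenbasis $(\psi_r)$, with eigenvalues $\lambda_r\in[0,1]$ for $KK^*$ and $\beta_r$ for
$\Gamma$. With $\alpha=1/(k-1)$,
\begin{equation}\label{eq:eig}
\lambda_r=\big(1-\tfrac1k\big)(\beta_r+\alpha),\qquad
1-\lambda_r=\big(1-\tfrac1k\big)(1-\beta_r).
\end{equation}
Put $f_r=\langle f,\psi_r\rangle=\langle X,K^*\psi_r\rangle$. This vanishes when
$\lambda_r=0$, and we omit those indices from now on. The functions
$K^*\psi_r/\sqrt{\lambda_r}$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E(X-f)^2=\|X\|^2-\|f\|^2\ge\sum_rf_r^2\,\frac{1-\lambda_r}{\lambda_r}.
\end{equation}

\textbf{3. Estimating $f$ from $U$.}
Let $Q(\beta)=1+(L-1)\beta^2$ and $\varphi=\sum_rf_r\beta_rQ(\beta_r)^{-1}\psi_r$. Since
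$U$ is generated from $V$, we have $g=\E[f\mid U]$. So $g$ estimates $f$ at least as well
as $\sum_l\varphi(V_l)$ does. Separating the bias and variance of this sum given $V$,
\begin{equation}\label{eq:est}
\E(f-g)^2\le\|L\Gamma\varphi-f\|^2+L\big(\|\varphi\|^2-\|\Gamma\varphi\|^2\big)
=\sum_rf_r^2\,\frac{1-\beta_r^2}{Q(\beta_r)}.
\end{equation}

\textbf{4. Comparing the two sums.}
Put $\theta=\tau^2/(1-\tau^2)$ and $y=\sqrt L-1>0$. Then
\[
\theta-\alpha=\frac{(1+\alpha)L^{-1/2}}{1-\tau^2}\ge\frac{1+\alpha}{y}.
\]
We claim that $(1+\beta)(\beta+\alpha)\le\theta Q(\beta)$ for $\beta\in[-\alpha,1]$. For
$\beta\le0$ the left side is at most $\alpha\le\theta$. For $\beta>0$ we have
$Q(\beta)-y\beta(1+\beta)\ge1-y\beta+y^2\beta^2>0$, and so
\[
(1+\beta)(\beta+\alpha)\le\alpha+(1+\alpha)\beta(1+\beta)
\le\alpha+(\theta-\alpha)Q(\beta)\le\theta Q(\beta).
\]
Together with \eqref{eq:eig}--\eqref{eq:est}, the claim gives
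$\E(f-g)^2\le\theta\,\E(X-f)^2$. The lemma follows, because
$\E(X-g)^2=\E(X-f)^2+\E(f-g)^2$ and $\theta/(1+\theta)=\tau^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pop} and Corollary~\ref{cor:seeds}}

\subsection{Proof of Theorem~\ref{thm:pop}}
\begin{proof}
Take $U$ from Lemma~\ref{lem:spectral}. For (i) and (ii) it suffices to bound
$\delta(U)$.

\textbf{1. Arbitrary margins.}
Fix $T$ and take $X=s_T$. Since $|X|\le1$, the lemma gives
$\E|f|-\E|g|\le\sqrt{\E(f-g)^2}\le\tau$. Averaging over $T$ in \eqref{eq:regret} yields
$\delta(U)\le\delta+\tau/2$.

\textbf{2. Equal margins.}
Write $s_T=s_0X$, with $s_0\ge0$ constant and $X\in\{\pm1\}$. On test $T$, the regrets of
$V$ and $U$ are $s_0(1-\E|f|)/2$ and $s_0(1-\E|g|)/2$. Put $x=\E[\,|f|\mid U]$ and
$y=|g|$, so that $0\le y\le x\le1$. Then
\[
(y-\tau)^2\le(x-\tau)^2+\tau^2(1-y)^2 .
\]
Indeed, the first term on the right suffices if $y\ge\tau$, and the second suffices if
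$y<\tau$. Rearranging gives $2\tau(x-y)\le x^2-y^2+\tau^2(1-y)^2$. By Jensen's inequality
and Lemma~\ref{lem:spectral},
\[
\E(x^2-y^2)\le\E(f-g)^2\le\tau^2\,\E(1-y^2).
\]
Combining these bounds gives $\E(x-y)\le\tau\,\E(1-y)$. Averaging over $T$, we obtain
$\delta(U)-\delta\le\tau\delta(U)$, which proves (ii).

\textbf{3. Sharpness.}
Let $(Y_1,\dots,Y_k)$ be uniform among the sign vectors with sum $\pm\sqrt k$. Such
vectors exist because $\sqrt k$ is an integer of the same parity as $k$. The coordinates
are centered and exchangeable, and $\E(\sum_iY_i)^2=k$. They are therefore uncorrelated,
and hence pairwise independent. The sign $X=k^{-1/2}\sum_iY_i$ is uniform, and
$\E[X\mid Y_i]=Y_i/\sqrt k$.

Let the history consist of $n$ independent copies of this vector. A test picks a uniform
copy $j$ and has stake $X^{(j)}$. Let $M_i$ record coordinate $i$ of every copy. These
memories are pairwise independent and have regret $\frac12(1-k^{-1/2})$. Suppose a
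stochastic memory $U'$ guesses $X^{(j)}$ with error $d_j$, where the $d_j$ average to at
most $d<\frac12$. Independence, Fano's inequality and concavity give
\[
I(h;U')\ge\sum_jI(X^{(j)};U')\ge\sum_j\big(1-H_b(d_j)\big)\ge n\big(1-H_b(d)\big).
\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:seeds}}
\begin{proof}
Take $L=\lfloor\varepsilon^{-4}\rfloor+1\le2\varepsilon^{-4}$, and then take $k$ so large
that $\tau\le\varepsilon$. Apply Theorem~\ref{thm:pop}(i) or (ii) to the memories
produced by $k$ independent seeds, and take expectations over the seeds. Since $R$ is
convex and nonincreasing, Jensen's inequality gives the claim.
\end{proof}

\end{document}
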